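\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\Corr}{Corr}
\def\cA{{\mathcal A}}
\def\cE{{\mathcal E}}
\def\cG{{\mathcal G}}
\def\eps{\varepsilon}
\def\id{{\rm id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{The Wigner--Yanase--Dyson correlation and the exponential decay
of negativity in thermal spin lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\rho$ be the Gibbs state, at any inverse temperature
$\beta<\infty$, of finite-dimensional spins with bounded finite-range
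interactions on a finite graph of polynomial growth, for instance a box
in ${\mathbb Z}^\nu$. For arbitrary disjoint regions $A,B$ we prove that
the logarithmic negativity satisfies
$$
\log\|\rho_{AB}^{\Gamma}\|_1\le
C\sum_x\exp\left(-\frac{(\dist(x,A)+\dist(x,B)-R_\beta)_+}{\xi_\beta}\right).
$$
At low temperature $\xi_\beta=O(\beta\log\beta)$ and $R_\beta$ is
polynomial in $\beta$. Hence the negativity decays exponentially with
the separation, with a prefactor linear in the smaller boundary, also at
thermal critical points and in ordered phases. The known estimates for
the distance from the separable states yield only a prefactor exponential
in the size of a region. The proof uses the Wigner--Yanase--Dyson
correlation with a complex parameter. For well separated regions it also
shows that the partial transpose of this correlation, regarded as an
operator on $A\cup B$, is exponentially small in trace norm.

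\smallskip
\noindent {\sl Mathematics Subject Classification.} Primary 81P42, 82B10;
Secondary 46L60, 94A17.

\noindent {\sl Key words and phrases.} Metric adjusted correlation, skew
information, partial transpose, logarithmic negativity, Gibbs states.
\end{abstract}

\section{Introduction}

Let $\rho$ be a faithful density matrix and let $a,b$ be commuting
observables. For $0<p\le\frac12$ their Wigner--Yanase--Dyson correlation
is
\begin{equation}\label{wyd}
\Corr^p_\rho(a,b):=\Tr(\rho ab)-\frac12\Tr(\rho^{1-p}a\rho^pb)
-\frac12\Tr(\rho^pa\rho^{1-p}b).
\end{equation}
It is one of the metric adjusted correlations attached to the quantum
Fisher informations \cite{Hansen}. Luo and Zhang \cite{LuoZhang} suggested
the case $p=\frac12$ as a replacement for covariance in the study of
entanglement. Gibilisco, Imparato and Isola \cite[Section 8]{GII} extended
their two-qubit example to all metric adjusted correlations. It is natural
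to ask whether (\ref{wyd}) can also control the entanglement of large
systems. We use it here to bound the negativity of thermal states.

Let $\Lambda$ be a finite connected graph in which every ball of radius
$r$ has at most $c_0(1+r)^\nu$ sites. Each site carries a copy of
${\mathbb C}^d$, $d\ge2$. Consider
\begin{equation}\label{ham}
H=\sum_Zh_Z,\qquad \max_{x\in\Lambda}\sum_{Z\ni x}\|h_Z\|\le g,\qquad
\rho=\frac{e^{-\beta H}}{\Tr e^{-\beta H}},\quad 0<\beta<\infty,
\end{equation}
where $h_Z$ is self-adjoint and acts on a set $Z$ of at most $k$ pairwise
adjacent sites. Every bounded finite-range interaction on a box of
${\mathbb Z}^\nu$ has this form, once sites within the range are declared
adjacent. These assumptions hold throughout the paper. The letter $C$
denotes constants depending only on $d,k,c_0,\nu$.

For disjoint $A,B\subset\Lambda$, let $\rho_{AB}$ be the reduced state and
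let $\Gamma$ be the transposition of the sites of $B$. The logarithmic
negativity \cite{VW} is
$$
E_N(A:B):=\log\|\rho_{AB}^\Gamma\|_1 .
$$
We write $\partial A$ for the set of sites of $A$ having a neighbour
outside $A$.

At low temperature the covariance of distant observables need not decay.
Studies of particular models indicate that quantum correlations and
negativity nevertheless have a finite range, even at criticality
\cite{MR,LG}. Several general results support this picture.

The negativity obeys an area law, which does not involve the distance
between the regions \cite{SDHS}. It vanishes at high temperature
\cite{BLMT} and, in one dimension, beyond a finite distance \cite{Scalet}.
In all dimensions and at all temperatures, Kuwahara and Saito \cite{KS}
proved the exponential decay of (\ref{wyd}) for each pair $a,b$. They also
related the case $p=\frac12$ to positivity of the partial transpose. In
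dimension larger than one their entanglement bound has a prefactor
exponential in the size of the regions.

For other quantities this prefactor has recently been removed. Nishikawa
and Kuwahara \cite{NK} proved the global Markov property, which gives the
decay of squashed entanglement; they report independent proofs by Kim and
by Yang. Approximate separability with a polynomial prefactor was obtained
by Goel and in \cite{Barrier}. We know Goel's theorem from the account in
\cite[Section 1.3]{Barrier}.

Closeness to a separable state does not control the negativity. If a
separable state is mixed, with weight $\delta$, with a maximally entangled
state of Schmidt rank $n$, then the partial transpose has trace norm at
least $\delta n-1$, and $n$ may be as large as $d^{\min(|A|,|B|)}$. As far
as we know, no decay estimate for $E_N$ with a subexponential prefactor
was available at low temperature in dimension two or higher. We prove the
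following one.

\begin{theorem}\label{neg}
Set $\theta:=2+\beta g$. There are lengths
$$
\xi_\beta\le C\theta\log\theta,\qquad R_\beta\le C(\theta\log\theta)^{2\nu+2},
$$
depending only on $\theta,d,k,c_0,\nu$, such that for all disjoint
non-empty $A,B\subset\Lambda$
\begin{equation}\label{main}
E_N(A:B)\le\cE(A,B):=(41+\log d)\sum_{x\in\Lambda}
\exp\left(-\frac{(\dist(x,A)+\dist(x,B)-R_\beta)_+}{\xi_\beta}\right).
\end{equation}
In particular, if $R:=\dist(A,B)\ge4R_\beta$, then
\begin{equation}\label{clust}
E_N(A:B)\le\cE(A,B)\le
C\xi_\beta^{\,\nu}\min(|\partial A|,|\partial B|)\,e^{-R/(2\xi_\beta)}.
\end{equation}
\end{theorem}

No gap, mixing condition or translation invariance is assumed. Inequality
(\ref{main}) also applies to regions that touch, and only the places where
they are close contribute appreciably. For example, two opposite quadrants
of a square lattice have negativity bounded independently of their size.

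Our second result concerns the correlation itself. Let $C^p_{AB}$ be the
self-adjoint operator on $A\cup B$ defined by
$\Tr(C^p_{AB}\,a\otimes b)=\Corr^p_\rho(a,b)$, where $a$ acts on $A$ and
$b$ acts on $B$.

\begin{theorem}\label{corr}
If $\dist(A,B)>R_\beta$ and $\cE(A,B)\le1$, then for all $0<p\le\frac12$
$$
\|(C^p_{AB})^\Gamma\|_1\le C\theta\sqrt{\cE(A,B)}.
$$
\end{theorem}

This extends the decay in \cite{KS} from product observables to all joint
observables whose partial transpose has norm at most one.

Let us explain the idea. The form $\Tr(\rho^{1-z}a\rho^zb)$ is analytic in
$z$. It gives $\rho_{AB}$ at $z=0$ and $z=1$, and the partial transpose of
a state on the line ${\rm Re}\,z=\frac12$. With an exact light cone, the
two edges of the strip $0\le{\rm Re}\,z\le1$ could be glued along a long
segment, and subharmonicity would make $E_N$ small. Gluing through
locality is a classical device of field theory \cite{Fred}. The use of
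subharmonicity together with multiplicative locality estimates, in order
to get a prefactor linear in the boundary, is also central in \cite{NK}.

On a lattice the light cone has tails. They cannot be discarded, because a
small error in trace norm may be a huge error in negativity. We keep them
as part of the observable, and we construct a class of weighted norms that
is stable under the whole argument.

Section \ref{prel} contains the notation and the basic facts on the
analytic family. In Section \ref{norms} we introduce the weighted norms,
and in Section \ref{prop} we estimate their growth under the dynamics.
Section \ref{core} contains the main inequality, from which Theorems
\ref{neg} and \ref{corr} are deduced in Section \ref{ent}. None of the
results quoted above is used in the proofs.

\section{Local algebras and the Wigner--Yanase--Dyson family}\label{prel}

Let $\cA$ be the algebra of all operators of the spin system and let
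$\cA_U$ be the subalgebra acting on $U\subset\Lambda$. Elements of $\cA$
will be denoted by $O,a,b$, and elements of $\cA\otimes\cA$ by $X$. We say
that $O$ (resp.\ $X$) is {\sl supported in} $U$ if it belongs to $\cA_U$
(resp.\ $\cA_U\otimes\cA_U$). A linear map on $\cA$, when applied to $X$,
always acts on the first factor. We set $U^{+j}:=\{x:\dist(x,U)\le j\}$,
with the conventions $\dist(x,\emptyset)=\infty$ and $e^{-\infty}=0$.

Let $E_x:\cA\to\cA_{\Lambda\setminus\{x\}}$ be the normalized partial
trace. Put $D_x:=\id-E_x$, $E_S:=\prod_{x\in S}E_x$ and
$D_S:=\prod_{x\in S}D_x$. These maps are commuting projections.

\begin{definition}
A norm on $\cA$ (resp.\ $\cA\otimes\cA$) is {\sl local} if it is invariant
under left and right multiplication by single-site unitaries (resp.\ by
single-site unitaries of the first factor).
\end{definition}

The map $E_x$ is an average of conjugations by single-site unitaries.
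Therefore, for a local norm, $E_x$ is a contraction and $D_x$ has norm at
most $2$. Any $V\in\cA_Y$ is a linear combination of the $d^{2|Y|}$
products of single-site Weyl unitaries, and the coefficients have
$\ell^1$-norm at most $d^{|Y|}\|V\|$. Since $[V,E_YX]=0$, telescoping
$\id-E_Y$ gives, for every local norm,
\begin{equation}\label{comm}
\|[V,X]\|\le2d^{|Y|}\|V\|\,\|X\|,\qquad
\|[V,X]\|\le2d^{|Y|}\|V\|\sum_{x\in Y}\|D_xX\|.
\end{equation}
Here $\|V\|$ is the operator norm.

\begin{definition}
For $z\in{\mathbb C}$ set $\tau_z(a):=e^{z\beta H}ae^{-z\beta H}$. Define
linear maps on $\cA\otimes\cA$ by
$$
G_z(a\otimes b):=\Tr(\rho^{1-z}a\rho^zb),\qquad
m_+(a\otimes b):=ab,\qquad m_-(a\otimes b):=ba.
$$
Let $\|X\|_*$ be the operator norm of $X$ after transposition of the
second factor.
\end{definition}

\begin{proposition}\label{G}
For all $z,\zeta\in{\mathbb C}$ and $t\in{\mathbb R}$ one has
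$$
G_{z+\zeta}(X)=G_z(\tau_\zeta X),\qquad G_0(X)=\Tr(\rho\,m_+X),\qquad
G_1(X)=\Tr(\rho\,m_-X),
$$
and $|G_{1/2+it}(X)|\le\|X\|_*$.
\end{proposition}
\begin{proof}
The identities follow from the definitions. If $\varphi$ is the unit
vector whose coordinates are the matrix entries of $\rho^{1/2}$, then
$G_{1/2}(a\otimes b)=\langle\varphi,(a\otimes b^T)\varphi\rangle$. This
gives the inequality for $t=0$. The general case follows because
$\tau_{it}$ is an isometry for $\|\cdot\|_*$.
\end{proof}

We now fix the constants:
\begin{equation}\label{const}
K:=8e^4d,\qquad\eta:=\frac1{8ek(eK)^k\theta},\qquad
\eps:=\frac{\eta}{12+2\log(d/\eta)},\qquad\xi:=\frac{10}{\eps},
\end{equation}
$$
\kappa:=\frac{c_0}{\xi}\sum_{r\ge0}(1+r)^\nu e^{-r/\xi},\qquad
\ell:=\lceil4\kappa\xi\rceil,\qquad\xi_\beta:=6\xi,\qquad R_\beta:=8\ell^2.
$$
Summation by parts gives $1\le\sum_{x'}e^{-\dist(x,x')/\xi}\le\kappa$ for
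every site $x$. Moreover $\xi\le C\theta\log\theta$ and
$\kappa\le C\xi^\nu$, so $\xi_\beta$ and $R_\beta$ have the sizes stated
in Theorem \ref{neg}.

\section{The weighted norms and their properties}\label{norms}

Fix $A$ and $B$. We shall use many cuts between these regions at once, so
that each interaction crosses only a small fraction of them. Set
$$
\lev(x):=\left\lceil\frac{\dist(x,A)-\dist(x,B)}2\right\rceil .
$$
The levels of adjacent sites differ by at most one. Sites of $A$ have
level $\le0$ and sites of $B$ have level $\ge1$. The {\sl cut} $y$
separates $\{\lev\le y\}$ from $\{\lev>y\}$. Put
$$
I:=\{0,\dots,\ell^2-1\},\qquad M:=\{x:0\le\lev(x)<\ell^2+\ell\},
$$
and for $y\in I$ define the following subsets of $M$:
$$
Q_y:=\{x\in M:\lev(x)\equiv y\ {\rm mod}\ \ell\},\qquad
N_y:=\{x:y\le\lev(x)<y+\ell\}.
$$

\begin{definition}
Let $y\in I$. Denote by $\Gamma_y$ the transposition of all sites of level
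$>y$. Denote by $\cG_y$ the group of unitaries of $\cA$ that are tensor
products across every cut $y'\equiv y$ {\rm mod} $\ell$ with
$0\le y'<\ell^2+\ell$. Set
$$
\|O\|_y:=\|O^{\Gamma_y}\|,\qquad
\|X\|_y:=\max_{\pm}\ \max_{u,v\in\cG_y}
\big\|m_\pm\big((u\otimes1)X(v\otimes1)\big)\big\|_y .
$$
\end{definition}

For unitaries that factor across the cut $y$ one has
$$
\big((u_1\otimes u_2)O(v_1\otimes v_2)\big)^{\Gamma_y}
=(u_1\otimes v_2^T)\,O^{\Gamma_y}\,(v_1\otimes u_2^T).
$$
Hence $\|O\|_y$ is invariant under left and right multiplication by
$\cG_y$. The same is true of $\|X\|_y$ by definition. The latter is a
norm: $\cG_y$ spans $\cA$, and $\sum_ia_ivb_i=0$ for all $v\in\cA$ forces
$\sum_ia_i\otimes b_i=0$. All these norms, and $\|\cdot\|_*$, are local.

The next weights measure how much an operator acts near the edge of a set
$U$ that supports it.

\begin{definition}
For $U,S\subset\Lambda$ set $w_U(x):=e^{3-\dist(x,\Lambda\setminus U)}$
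and $w_U^S:=\prod_{x\in S}w_U(x)$. For $y\in I$ and $j\in I\cup\{*\}$
define
$$
\|O\|_{y,U}:=\sum_Sw_U^S\,\|D_SO\|_y,\qquad
\|X\|_{j,U}:=\sum_{S,T}w_U^Sw_U^T\,\|(D_S\otimes D_T)X\|_j .
$$
For $0\le q\le1$ define the geometric means
$$
[O]_U:=\prod_{y\in I}\|O\|_{y,U}^{1/\ell^2},\qquad
[X]_{U,q}:=\|X\|_{*,U}^{\,q}\prod_{y\in I}\|X\|_{y,U}^{(1-q)/\ell^2}.
$$
The {\sl cost} of $U$ is
$$
c(U):=\frac1{4\kappa}\sum_{x\in M}e^{-\dist(x,U)/\xi}.
$$
\end{definition}

The weights decrease when $U$ grows, and $w_{U^{+j}}\le e^{-j}w_U$ on $U$.
The cost satisfies
\begin{equation}\label{cost}
c(U^{+j})\le e^{j/\xi}c(U),\qquad c(U\cup F)\le c(U)+\frac{|F|}4 .
\end{equation}
Each site belongs to at most $\ell$ of the sets $Q_y$ and to at most
$\ell$ of the sets $N_y$. Since $|U\cap M|\le4\kappa c(U)$, we get
\begin{equation}\label{avg}
\frac1{\ell^2}\sum_{y\in I}|U\cap Q_y|\le\frac{c(U)}\xi,\qquad
\frac1{\ell^2}\sum_{y\in I}|U\cap N_y|\le\frac{c(U)}\xi .
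\end{equation}

The following two lemmas allow us to pass from $\cA\otimes\cA$ to $\cA$
and back.

\begin{lemma}\label{mult}
If $X$ is supported in $U$, then so is $m_\pm X$, and
$[m_\pm X]_{U^{+1}}\le[X]_{U,0}$.
\end{lemma}
\begin{proof}
The map $m=m_\pm$ is a tensor product over the sites. On a single site
$D\,m=D\,m\,(D\otimes\id)+m\,(E\otimes D)$. Therefore
$$
D_S\,m=\sum_{S_1\sqcup S_2=S}D_{S_1}\,m\,(D_{S_1}E_{S_2}\otimes D_{S_2}),
$$
and consequently
$$
\|D_SmX\|_y\le\sum_{S_1\sqcup S_2=S}2^{|S_1|}\|(D_{S_1}\otimes D_{S_2})X\|_y .
$$
Only the sets $S\subset U$ contribute, and $2w_{U^{+1}}\le w_U$ on $U$.
Summing over $S$ gives $\|mX\|_{y,U^{+1}}\le\|X\|_{y,U}$ for every
$y\in I$.
\end{proof}

For $y_0\in I$ let $\iota_{y_0}:\cA\to\cA\otimes\cA$ be the linear map
such that $\iota_{y_0}(ab)=a\otimes b$ whenever $a$ acts on
$\{\lev\le y_0\}$ and $b$ acts on $\{\lev>y_0\}$.

\begin{lemma}\label{split}
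If $O$ is supported in $U$, then so is $\iota_{y_0}O$, and
$$
[\iota_{y_0}O]_{U,q}\le d^{\,2|U\cap N_{y_0}|}\,[O]_U^{1-q}\,\|O\|_{y_0,U}^{\,q}.
$$
\end{lemma}
\begin{proof}
Write $\iota=\iota_{y_0}$. Clearly $\|\iota O\|_*=\|O\|_{y_0}$. We claim
that for every $y\in I$
\begin{equation}\label{claim}
\|\iota O\|_y\le d^{\,2|U\cap N_{y_0}|}\|O\|_y .
\end{equation}
Choose $y'\equiv y$ mod $\ell$ with $y_0\le y'<y_0+\ell$, and put
$N:=U\cap\{y_0<\lev\le y'\}\subset U\cap N_{y_0}$. Expand $O=\sum_PO_PP$,
where $P$ runs over the $d^{2|N|}$ Weyl products on $N$ and
$O_P=E_N(OP^\dagger)$. Then $\|O_P\|_y\le\|O\|_y$. Moreover
$O_P=\sum_ia_ib_i$, with $a_i$ acting on $\{\lev\le y_0\}$ and $b_i$ on
$\{\lev>y'\}$, so that $\iota(O_PP)=\sum_ia_i\otimes Pb_i$.

Given $u,v\in\cG_y$, write $u=u_1u_2$ and $v=v_1v_2$, where $u_1,v_1$ act
on $\{\lev\le y'\}$ and $u_2,v_2$ act on $\{\lev>y'\}$. Then
$$
\sum_iua_ivPb_i=uv_2\,O_P\,v_1P,\qquad
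\sum_iPb_iua_iv=Pu_1\,O_P\,u_2v.
$$
All the unitaries on the right belong to $\cG_y$, so both expressions have
norm $\|O_P\|_y$. This proves (\ref{claim}).

Finally, $(D_S\otimes D_T)\iota O=\iota D_{S\cup T}O$ if
$S\subset\{\lev\le y_0\}$ and $T\subset\{\lev>y_0\}$, and it vanishes
otherwise. Each $D_{S\cup T}O$ is supported in $U$. Hence (\ref{claim})
and the identity $\|\iota O\|_*=\|O\|_{y_0}$ pass to the weighted norms.
It remains to take geometric means.
\end{proof}

\section{The propagation inequality}\label{prop}

Consider operators $V(s)=\sum_YV_Y(s)$, $0\le s\le1$, where $Y$ runs over
the non-empty connected subsets of $\Lambda$ and $V_Y(s)\in\cA_Y$ is
continuous in $s$. We call this family {\sl small} if
\begin{equation}\label{small}
\sum_{Y\ni x}K^{|Y|}\|V_Y(s)\|\le1\qquad\hbox{for all $x$ and $s$.}
\end{equation}
Let $X$ be supported in $U$, and let $X(s)$ solve $X'(s)=[V(s),X(s)]$ with
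$X(0)=X$. For $F\subset\Lambda\setminus U$ put
$$
X_F:=D_FE_{\Lambda\setminus(U\cup F)}X(1),\qquad U_F:=(U\cup F)^{+2}.
$$
Then $X(1)=\sum_FX_F$ and $X_F$ is supported in $U_F$. Note that this
decomposition does not depend on the choice of a norm.

\begin{lemma}\label{flow}
Suppose that $V$ is small, and let $j\in I\cup\{*\}$. Let
$Q\subset\Lambda$ be such that $[V_Y(s),\,\cdot\,]$ generates a group of
isometries for $\|\cdot\|_j$ whenever $Y\cap Q=\emptyset$. Then
$$
\sum_Fe^{|F|}\|X_F\|_{j,U_F}\le e^{|U\cap Q|}\|X\|_{j,U}.
$$
\end{lemma}
\begin{proof}
All the maps involved commute with $\id\otimes D_T$, and $w_{U_F}\le w_U$.
We may therefore treat each $(\id\otimes D_T)X$ separately and keep only
the weights of the first factor. Set $w:=e^{-s}w_U$ and
$$
n(s):=\sum_Sw^S\|D_SX(s)\|_j,\qquad
n_x(s):=\sum_{S\ni x}w^S\|D_SX(s)\|_j .
$$
We estimate the right derivative of $n$. Differentiating the weights gives
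$-\sum_xn_x$. The terms $D_S[V_Y,X(s)]$ are of two kinds.

Suppose first that $Y\subset U$ and $S\cap Y=\emptyset$. The term is then
$[V_Y,D_SX(s)]$. Those with $Y\cap Q=\emptyset$ add up to a generator of
isometries applied to $D_SX(s)$, so they do not change its norm to first
order. By the first inequality in (\ref{comm}) and by (\ref{small}), those
with $Y\cap Q\ne\emptyset$ contribute at most $|U\cap Q|\,n$ in total.

For the remaining pairs write $S=S'\cup S''$, with $S'\cap Y=\emptyset$
and $S''\subset Y$. The set $S''$ can be empty only if $Y\not\subset U$.
By the second inequality in (\ref{comm}),
$$
\|D_S[V_Y,X(s)]\|_j\le2^{|S''|}\,2d^{|Y|}\|V_Y\|
\sum_{x\in Y}\|D_{S'\cup\{x\}}X(s)\|_j .
$$
All the weights are at most $e^3$. Since $Y$ is connected,
$w(x')\le e^{|Y|}w(x)$ for $x,x'\in Y$. If $Y\not\subset U$, then
$w(x')\ge1$ for some $x'\in Y$. Thus for every admissible $S''$ and every
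$x\in Y$
$$
2^{|S''|}w^{S''}\le(2e^4)^{|Y|}w(x).
$$
There are at most $2^{|Y|}$ sets $S''$. The terms of the second kind
therefore contribute at most
$$
\sum_YK^{|Y|}\|V_Y\|\sum_{x\in Y}n_x\le\sum_xn_x .
$$
Altogether the right derivative of $n$ is at most $|U\cap Q|\,n$, so that
$n(1)\le e^{|U\cap Q|}n(0)$.

Now let $w=w_U/e$ be the weight at time $s=1$. One has $w_{U_F}\le w$ on
$U$ and $w_{U_F}\le1$ on $F$. Also $D_SX_F=D_{S\cap U}X_F$ if
$S\subset U\cup F$, and $D_SX_F=0$ otherwise. Hence
$$
e^{|F|}\sum_Sw_{U_F}^S\|D_SX_F\|_j
\le(2e)^{|F|}\sum_{S\subset U}w^S\|D_{S\cup F}X(1)\|_j .
$$
On $F$ one has $w=e^2\ge2e$, so the sum of the right side over $F$ is at
most $n(1)$.
\end{proof}

Let $0\le\lambda\le3$. Since $e^{2/\xi}\le1+3/\xi\le4/3$, it follows from
(\ref{cost}) that $\lambda c(U_F)\le(\lambda+9/\xi)c(U)+|F|$. Suppose that
Lemma \ref{flow} applies to each norm $j$ with a set $Q^{(j)}$. Let $q_j$
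be the exponent of that norm in $[\,\cdot\,]_{U,q}$, so that
$\sum_jq_j=1$. H\"older's inequality for the sum over $F$ gives
\begin{equation}\label{step}
\sum_Fe^{\lambda c(U_F)}[X_F]_{U_F,q}\le
\exp\Big(\big(\lambda+\tfrac9\xi\big)c(U)+\sum_jq_j|U\cap Q^{(j)}|\Big)[X]_{U,q}.
\end{equation}
We apply this inequality to two evolutions. The first is the physical one.

\begin{proposition}\label{real}
Let $X$ be supported in $U$ and let $t\in{\mathbb R}$. Suppose that
$\lambda\ge0$ and $\lambda':=\lambda+\eps+\eps|t|/\eta\le3$. Then there is
a finite decomposition $\tau_{it}X=\sum_\alpha X_\alpha$, with $X_\alpha$
supported in a set $U_\alpha$, such that for $0\le q\le1$
$$
\sum_\alpha e^{\lambda c(U_\alpha)}[X_\alpha]_{U_\alpha,q}
\le e^{\lambda'c(U)}[X]_{U,q}.
$$
\end{proposition}
\begin{proof}
If $|t|\le\eta$, the family $V_Z=it\beta h_Z$ is small. For $j=*$ we can
take $Q^{(j)}=\emptyset$. For $j=y\in I$ we can take $Q^{(j)}=Q_y$,
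because the unitaries of $\cA_Z$ belong to $\cG_y$ when
$Z\cap Q_y=\emptyset$. By (\ref{step}) and (\ref{avg}), the conclusion
holds with $\lambda+\eps$ in place of $\lambda'$. For general $t$, repeat
this step $\lceil|t|/\eta\rceil$ times.
\end{proof}

The second evolution serves to glue the edges of the strip. For
$y_0\in I$, let $H_\partial$ be the sum of the terms $h_Z$ that cross the
cut $y_0$, and set
$$
\Omega_z(a):=\tau_{-z}\big(e^{z\beta(H-H_\partial)}\,a\,e^{-z\beta(H-H_\partial)}\big).
$$
If $a$ acts on $\{\lev\le y_0\}$, then so does $\tau_z\Omega_z(a)$, which
therefore commutes with every $b$ acting on $\{\lev>y_0\}$. By Proposition
\ref{G} we obtain the exact identity
\begin{equation}\label{glue}
G_z(\Omega_z\iota_{y_0}O)=G_{1+z}(\Omega_z\iota_{y_0}O),\qquad
z\in{\mathbb C},\ O\in\cA.
\end{equation}

\begin{proposition}\label{wave}
Let $X$ be supported in $U$ and let $|z|\le\eta$. Then
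$\Omega_zX=\sum_FX_F$, with $X_F$ supported in $U_F$, and for
$0\le\lambda\le3$ and $0\le q\le1$
$$
\sum_Fe^{\lambda c(U_F)}[X_F]_{U_F,q}
\le e^{(\lambda+\eps)c(U)+|U\cap N_{y_0}|}[X]_{U,q}.
$$
\end{proposition}
\begin{proof}
The function $X(s)=\Omega_{sz}X$ solves $X'=[V(s),X]$ with
$$
V(s)=-z\beta\,\tau_{-sz}(H_\partial)
=-z\beta\sum_{n\ge0}\frac{(-sz\beta)^n}{n!}\,{\rm ad}_H^n(H_\partial).
$$
Expand the right side into nested commutators of the $h_Z$. Assign each
non-zero commutator to the union $Y$ of the sets $Z$ that occur in it.
This union is connected and contains a site of level $y_0$. Hence we can
use (\ref{step}) with $Q^{(j)}=N_{y_0}$ for all $j$, provided that $V$ is
small.

Smallness follows from a standard estimate (see for example \cite{ADHH}).
For a family $W=(W_Y)$ put
$|W|_r:=\max_x\sum_{Y\ni x}e^{r|Y|}\|W_Y\|$. In a commutator $[h_Z,W_Y]$
with $Z\cap Y\ne\emptyset$, distinguish the cases $x\in Y$ and $x\in Z$.
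Since $|Y|e^{-|Y|/n}\le n$, this gives for $n\ge1$
$$
|{\rm ad}_HW|_r\le2ge^{rk}(n+k)|W|_{r+1/n}\le4kn\,ge^{rk}|W|_{r+1/n}.
$$
Use this inequality $n$ times between $r=\log K$ and $r=1+\log K$. We find
$$
|{\rm ad}_H^n(H_\partial)|_{\log K}\le\big(4kn\,g(eK)^k\big)^ng(eK)^k .
$$
Because $n^n\le e^nn!$, the choice of $\eta$ in (\ref{const}) yields
$$
|V(s)|_{\log K}\le\eta\beta g(eK)^k\sum_{n\ge0}2^{-n}\le1. \qedhere
$$
\end{proof}

\section{The main result: the interpolation inequality}\label{core}

Write $z=\sigma+it$.

\begin{definition}
On the rectangle $0\le\sigma\le\frac12$, $|t|\le1$ set
\begin{align*}
\psi(z)&:={\rm Re}\,(1-z-2z^2)=(1-2\sigma)(1+\sigma)+2t^2,\\
\chi(z)&:={\rm Re}\,\big(z\log(2/z)\big)=\sigma\log(2/|z|)+t\arg z,\qquad\chi(0):=0,\\
\lambda(z)&:=\psi(z)+2\eps+\frac\eps\eta\chi(z),\qquad\qquad q(z):=2\sigma.
\end{align*}
Extend these functions to $\frac12\le\sigma\le1$ by the reflection
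$\sigma\mapsto1-\sigma$.
\end{definition}

The four functions are continuous and non-negative, and they are harmonic
inside each of the two rectangles. We shall use the following elementary
bounds; recall that $\eps/\eta\le1/12$.
\begin{equation}\label{sides}
\begin{array}{ll}
\psi\ge1,\quad\chi\ge|t| & \hbox{for }\sigma=0,1,\\[2pt]
\psi\ge2,\quad\chi\ge\arctan2>1 & \hbox{for }|t|=1,\\[2pt]
\psi\le1 & \hbox{for }t=0,\\[2pt]
\lambda\le2 & \hbox{for }|t|\le\eta.
\end{array}
\end{equation}

\begin{theorem}\label{interp}
Let $U\subset\Lambda$, and let $O$ and $X$ be supported in $U$. Then
\begin{equation}\label{one}
|\Tr(\rho O)|\le e^{c(U)}[O]_U,
\end{equation}
and, for $0\le\sigma\le1$ and $|t|\le1$,
\begin{equation}\label{two}
|G_z(X)|\le e^{\lambda(z)c(U)}[X]_{U,q(z)}.
\end{equation}
\end{theorem}
\begin{proof}
Let $\Phi\ge0$ be the least number such that
\begin{align}
|\Tr(\rho O)|&\le e^{\Phi+c(U)}[O]_U,\label{hyp1}\\
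|G_\sigma(X)|&\le e^{2\Phi+2c(U)}[X]_{U,q(\sigma)}\label{hyp2}
\end{align}
for all $U$, all $O$ and $X$ supported in $U$, and all $\sigma\in[0,1]$.
It is finite, since we deal with finitely many norms on finite-dimensional
spaces. We show that $\Phi=0$.

\medskip
{\sl Step 1: an estimate in the strip.} By Proposition \ref{G}, Lemma
\ref{mult}, (\ref{cost}) and (\ref{hyp1}),
$$
|G_0(X)|,\ |G_1(X)|\le e^{\Phi+(1+\eps)c(U)}[X]_{U,0}.
$$
Apply this bound to the pieces of $\tau_{it}X$ given by Proposition
\ref{real}. For $\sigma=0,1$ and $|t|\le1$ we obtain
$$
|G_{\sigma+it}(X)|\le e^{\Phi+(1+2\eps+\eps|t|/\eta)c(U)}[X]_{U,0}.
$$
In the same way, (\ref{hyp2}) and Proposition \ref{real} give for
$0\le\sigma\le1$
$$
|G_{\sigma\pm i}(X)|\le e^{2\Phi+(2+\eps+\eps/\eta)c(U)}[X]_{U,q(\sigma)}.
$$
On the middle line, Proposition \ref{G} gives
$|G_{1/2+it}(X)|\le[X]_{U,1}$. In view of (\ref{sides}), these three
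bounds show that
\begin{equation}\label{strip}
|G_z(X)|\le e^{\psi(z)\Phi+\lambda(z)c(U)}[X]_{U,q(z)}
\end{equation}
on the boundary of each rectangle.

The logarithm of the left side of (\ref{strip}) is subharmonic. For
$X\ne0$ the logarithm of the right side is harmonic in each rectangle,
because $\log[X]_{U,q}$ is affine in $q$. Hence (\ref{strip}) holds in
both rectangles. Taking $t=0$, we see that (\ref{hyp2}) remains true with
$\Phi/2$ in place of $\Phi$.

\medskip
{\sl Step 2: the mean value inequality at $z=0$.} Let $O\ne0$ be supported
in $U$, fix $y_0\in I$, and put $X:=\iota_{y_0}O$. The function
$\Psi(z):=G_z(\Omega_zX)$ is entire, and $\Psi(0)=\Tr(\rho O)$.

Let $|z|=\eta$ and set $\hat z:=|\sigma|+it$. If $\sigma\ge0$, apply
(\ref{strip}) to the pieces of $\Omega_zX$ given by Proposition
\ref{wave}. If $\sigma<0$, first use (\ref{glue}) and then apply
(\ref{strip}) at the point $1+z$. In both cases
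$$
\log|\Psi(z)|\le\psi(\hat z)\Phi+(\lambda(\hat z)+\eps)c(U)
+|U\cap N_{y_0}|+\log[X]_{U,q(\hat z)}.
$$
On the circle $|z|=\eta$, the mean of $\psi(\hat z)$ is $1-2\eta/\pi$ and
the mean of $q(\hat z)$ is $\bar q:=4\eta/\pi$. Moreover
$\chi(\hat z)\le\eta(3+\log(1/\eta))$. The subharmonicity of $\log|\Psi|$
and Lemma \ref{split} now give
\begin{align*}
\log|\Tr(\rho O)|\le{}&\Big(1-\frac{2\eta}\pi\Big)\big(\Phi+c(U)\big)
+\eps\Big(6+\log\frac1\eta\Big)c(U)\\
&+(1+2\log d)\,|U\cap N_{y_0}|
+(1-\bar q)\log[O]_U+\bar q\log\|O\|_{y_0,U}.
\end{align*}

\medskip
{\sl Step 3: the average over the cuts.} Average the last inequality over
$y_0\in I$. Its last two terms become $\log[O]_U$. By (\ref{avg}), the
term containing $N_{y_0}$ becomes at most
$(1+2\log d)c(U)/\xi\le\eps\,c(U)\log d$. By (\ref{const}),
$$
\eps\Big(6+\log\frac d\eta\Big)=\frac\eta2\le\frac{2\eta}\pi .
$$
Thus (\ref{hyp1}) remains true with $(1-2\eta/\pi)\Phi$ in place of
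$\Phi$. By Step 1 the same is true of (\ref{hyp2}). Since $\Phi$ is
minimal, $\Phi=0$. Now (\ref{hyp1}) is (\ref{one}) and (\ref{strip}) is
(\ref{two}).
\end{proof}

\section{Correlation, negativity and distance}\label{ent}

It remains to choose a set $U$ that contains $A$ and $B$ well in its
interior and stays far from $M$, except where $A$ and $B$ are close. Put
$$
r(x):=\dist(x,A)+\dist(x,B),\qquad
\gamma(x):=|\dist(x,A)-\dist(x,B)|-\frac{r(x)}2,
$$
and let $U:=\{x:\gamma(x)\ge0\}$.

The function $\gamma$ changes by at most $3$ along an edge. On $A\cup B$
one has $\gamma=r/2$, and on $M$ one has
$\gamma\le4\ell^2-r/2=(R_\beta-r)/2$. Hence $A\cup B\subset U$ and
\begin{equation}\label{geom}
\dist(x,\Lambda\setminus U)\ge\frac{r(x)}6\quad(x\in A\cup B),\qquad
\dist(x,U)\ge\frac{(r(x)-R_\beta)_+}6\quad(x\in M).
\end{equation}

\begin{lemma}\label{init}
Let $O\in\cA_{A\cup B}$ with $\|O^\Gamma\|\le1$. Then $c(U)\le\cE(A,B)$
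and
$$
e^{c(U)}\max_{y\in I}\|O\|_{y,U}\le e^{\cE(A,B)}.
$$
\end{lemma}
\begin{proof}
On $A\cup B$ the transpositions $\Gamma$ and $\Gamma_y$ differ only at
sites of $B$ of level less than $\ell^2$. These sites satisfy
$r(x)\le R_\beta$. Transposing one site multiplies the operator norm by at
most $d$. Furthermore $D_SO=0$ unless $S\subset A\cup B$, and therefore
$\|O\|_{y,U}\le\|O\|_y\prod_{x\in A\cup B}(1+2w_U(x))$. By (\ref{geom}),
$$
\log\|O\|_{y,U}\le|\{x:r(x)\le R_\beta\}|\log d
+2e^3\sum_{x\in\Lambda}e^{-r(x)/6},
$$
and
$$
c(U)\le\frac14\sum_{x\in\Lambda}e^{-(r(x)-R_\beta)_+/\xi_\beta}.
$$
Both assertions follow, since $2e^3+\frac14<41$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}]
By duality,
$$
\|\rho_{AB}^\Gamma\|_1=
\max\{|\Tr(\rho O)|:O\in\cA_{A\cup B},\ \|O^\Gamma\|\le1\}.
$$
Thus (\ref{main}) follows from (\ref{one}) and Lemma \ref{init}.

Every site satisfies $r(x)\ge R$ and $r(x)\ge\dist(x,\partial A)$. If
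$R\ge4R_\beta$, it follows that
$$
r(x)-R_\beta\ge\frac34r(x)\ge\frac R2+\frac14\dist(x,\partial A).
$$
By polynomial growth,
$\sum_xe^{-\dist(x,\partial A)/(4\xi_\beta)}\le C\xi_\beta^\nu|\partial A|$.
The same argument applies to $\partial B$, and (\ref{clust}) is proved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{corr}]
Write $\cE=\cE(A,B)$. Since $r>R_\beta$ everywhere, $U\cap M=\emptyset$.
Take $y_0=0$, so that $\iota_0(ab)=a\otimes b$ for $a\in\cA_A$ and
$b\in\cA_B$. Define functionals on $\cA_{A\cup B}$ by
$$
\omega_{z,\zeta}(O):=G_z\big(\Omega_\zeta\,\iota_0(O^\Gamma)\big).
$$
They are entire in $(z,\zeta)$, and $\omega_{z,\zeta}(1)=1$.

Let $0\le\sigma\le1$, $|t|\le\eta$ and $|\zeta|\le\eta$. By (\ref{two}),
(\ref{sides}), Proposition \ref{wave}, and Lemmas \ref{split} and
\ref{init}, one has $\|\omega_{z,\zeta}\|\le e^{3\cE}$. By (\ref{glue}),
the same bound holds for $\omega_{z,z}$ on the whole disc $|z|\le\eta$.

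Let $\omega$ be one of these functionals and let $O$ be a self-adjoint
contraction. For real $s$,
$$
|1+is\,\omega(O)|\le e^{3\cE}\sqrt{1+s^2}.
$$
The choice $s=\pm\sqrt\cE$ gives $|{\rm Im}\,\omega(O)|\le C\sqrt\cE$.

If an analytic function has imaginary part bounded by $\delta$ on a disc
of radius $\eta/2$, its derivative at the centre is at most
$4\delta/\eta$ in modulus. Put $p_0:=\min(p,\eta/2)$, and apply this fact
along the three segments of the path
$$
(z,\zeta):\quad(0,0)\to(p_0,p_0)\to(p_0,0)\to(p,0).
$$
The last segment is present only when $p_0=\eta/2$, so all the discs lie
where the bounds hold. We obtain
$$
|\omega_{0,0}(O)-\omega_{p,0}(O)|\le C\eta^{-1}\sqrt\cE\le C\theta\sqrt\cE.
$$
For self-adjoint $X$ one has $G_{1-p}(X)=\overline{G_p(X)}$. Therefore
$$
\Tr\big((C^p_{AB})^\Gamma O\big)
={\rm Re}\,\big(\omega_{0,0}(O)-\omega_{p,0}(O)\big),
$$
and it suffices to take the supremum over $O$.
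\end{proof}

\begin{remark}
Let $\Lambda=[-n,n]^2\cap{\mathbb Z}^2$ with nearest-neighbour
interactions. Take $A=\{x_1,x_2\le0\}$ and $B=\{x_1,x_2\ge1\}$. Then
$r(x)\ge|x_1|+|x_2|$, and (\ref{main}) gives $E_N(A:B)\le CR_\beta^2$ for
every $n$. The area law gives only a bound of order $n$.
\end{remark}

\begin{remark}
The negativity is additive over independent systems, so a prefactor
proportional to the boundary is the natural one in (\ref{clust}). We do
not claim that the dependence of $R_\beta$ or $\xi_\beta$ on the
temperature is optimal.
\end{remark}

\begin{remark}
Entangled states with positive partial transpose have zero negativity, and
for some of them all the Wigner--Yanase correlations between the two
parties vanish \cite{KS}. Thus Theorems \ref{neg} and \ref{corr} do not
imply the approximate separability discussed in the Introduction. The two
kinds of estimate complement each other.
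\end{remark}

\end{document}
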